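\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\K{\mathbb{K}}
\newcommand\PP{\mathcal{P}}
\newcommand\JJ{\mathcal{J}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}

\title{Existence of solutions for set optimization problems\\ beyond polyhedral convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
A feasible polyhedral convex set optimization problem is known to be solvable if and only if the origin is a minimizer of its homogeneous problem. We prove this criterion for every objective mapping whose graph is the sum of a polyhedral cone and an arbitrary compact set, and for every convex ordering cone, closed or not. We also prove it for mixed-integer problems with rational data, whose values can have infinitely many connected components. In particular, a feasible mixed-integer linear set optimization problem is solvable exactly when its continuous relaxation is. Among convex graphs our class cannot be enlarged: the criterion is valid for all linear embeddings of a closed convex set and all ordering cones if and only if the set is the sum of a compact set and a polyhedral cone.
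\end{abstract}

\section{Introduction}

Let $F:\R^n\rightrightarrows\R^q$ have a nonempty graph $\gr F=\{(x,y)\mid y\in F(x)\}$ and let $C\subseteq\R^q$ be a convex cone. Cones always contain the origin, but they need not be closed or pointed. With $F_C(x):=F(x)+C$, we study the set optimization problem
\begin{equation}\label{eq:p}\tag{P}
 \min F_C(x)\quad\text{s.t.}\quad x\in\R^n,
\end{equation}
in which larger sets are better. We say that $x'$ \emph{dominates} $x$ if $F_C(x')\supseteq F_C(x)$. A \emph{minimizer} is a point $\bar x\in\dom F:=\{x\mid F(x)\ne\emptyset\}$ such that $F_C(x)\supsetneq F_C(\bar x)$ holds for no $x$. We write $F(X):=\bigcup_{x\in X}F(x)$, so that the \emph{upper image} of \eqref{eq:p} is $\PP:=F(\R^n)+C$.

For all mappings in this article the convex hull $\conv\gr F$ is closed. Its recession cone is the graph of the \emph{recession mapping} $G$,
$$\gr G:=0^+\conv\gr F,$$
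which gives rise to the \emph{homogeneous problem}
\begin{equation}\label{eq:phom}\tag{P$_{\text{hom}}$}
 \min G_C(x)\quad\text{s.t.}\quad x\in\R^n.
\end{equation}
The nonzero minimizers of \eqref{eq:phom} are the \emph{minimizing directions} of \eqref{eq:p}. Since $G(x)+G(0)=G(x)$, a point $x$ dominates the origin in \eqref{eq:phom} if and only if $0\in G(x)+C$. Hence the origin is a minimizer of \eqref{eq:phom} if and only if
\begin{equation}\label{eq:H}\tag{H}
 \forall x\in\R^n:\quad 0\in G(x)+C\;\Rightarrow\;G(x)\subseteq G(0)+C.
\end{equation}

By a \emph{solution} to \eqref{eq:p} we mean a pair $(\bar S,\hat S)$, consisting of a nonempty bounded set $\bar S$ of minimizers and a finite set $\hat S$ of minimizing directions, such that
\begin{equation}\label{eq:inf}
 \conv\PP=C+\conv F(\bar S)+\cone G(\hat S).
\end{equation}
Here $\cone$ is the convex conic hull and $\cone\emptyset=\{0\}$. The solution is \emph{finite} if $\bar S$ is finite. When $\gr F$ and $C$ are convex polyhedra, $\PP$ is convex and the finite solutions are precisely the solutions in the sense of \cite{Loe23}. Outside this setting the convex hull of $\PP$ is needed because the right-hand side of \eqref{eq:inf} is convex, and finiteness of $\bar S$ cannot be expected if $\PP$ has a curved boundary.

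L\"ohne \cite[Proposition 3.2, Theorem 3.3]{Loe23} proved the following for polyhedral convex $\gr F\neq\emptyset$ and polyhedral $C$. Condition \eqref{eq:H} is equivalent to the existence of a finite solution, to the existence of a single minimizer, and to the property that the values $F_C(\bar x)$ of the minimizers $\bar x$ cover $\PP$. We extend this theorem to the following setting.

Let $\K$ be either $\R$ or $\Z$, and let $\K_+$ be the set of its nonnegative elements. A \emph{$\K$-monoid} is a set $M=U\K_+^m\subseteq\R^p$ with a matrix $U\in\K^{p\times m}$, whose columns are called generators of $M$. A set is \emph{$\K$-decomposable} if it is of the form $E+M$, where $E$ is nonempty and compact and $M$ is a $\K$-monoid. Our assumption is
\begin{equation}\label{eq:A}\tag{A}
 \gr F=E+M\ \text{ is $\K$-decomposable}\qquad\text{and}\qquad C=\cone(C\cap\K^q).
\end{equation}
For $\K=\R$, the graph is a compact set plus a polyhedral cone, and nothing is required of $C$. For $\K=\Z$, the cone $C$ is generated by (possibly infinitely many) rational vectors, and the graph can be any nonempty projection of a rational mixed-integer linear set. In both cases $E$ need not be convex. As $\conv(E+M)=\conv E+\cone M$, the set $\gr G=\cone M$ is a polyhedral cone.

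Under \eqref{eq:A} we show that \eqref{eq:H} remains necessary and sufficient for the existence of minimizers, for the covering property and for the existence of solutions (Proposition \ref{prop:equiv}, Theorem \ref{thm:main}). The solution can be taken finite whenever $\conv F(\R^n)$ is a polyhedron. If $G(0)+C$ is closed, every point is even dominated by a minimizer. Section \ref{sec:mi} applies these results to mixed-integer problems. Section \ref{sec:convex} proves a converse: no closed convex sets other than the $\R$-decomposable ones support the criterion in all linear embeddings (Theorem \ref{thm:convex}).

The combination of minimality with infimum attainment goes back to \cite{HeyLoe11}, see also the survey \cite{HHLRS15}. Problem \eqref{eq:p} arises in two-stage decision making, where $F(x)$ is the set of outcomes that are still available after a first decision $x$ \cite{Loe24,Ham26}; integer recourse then leads to nonconvex values. The criterion of \cite{Loe23} has been reformulated by means of the natural ordering cone \cite{LoeNat} and made algorithmic \cite{LoeSol,Loe24}, in each case for polyhedral convex data. For more general mappings, existence of minimizers or weak minimizers has been derived from compactness \cite{Kur03,CHRS} or from coercivity and asymptotic conditions \cite{HerLop19,FHS23}; see \cite{Luc90} for recession conditions in vector optimization. We are not aware of an earlier necessary and sufficient condition for the class \eqref{eq:A}. Our results have two scalar models. One is Meyer's existence theorem for mixed-integer linear programs \cite{Mey74}. The other is the Frank--Wolfe theorem on sums of a compact set and a cone \cite{MNS18}.

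\section{The compact case}

In \cite{Loe23} minimizers come from a linear program which has one block of variables for each inequality describing $\gr F_C$. No such description is available here, and we shall reduce \eqref{eq:p} to a problem with compact graph instead. For closed ordering cones, problems with compact graph are settled by a standard application of Zorn's lemma, compare \cite{Kur03,HeyLoe11}. Our reduction, however, produces orderings given by sets which are neither closed nor convex. Throughout this section let
$$\Omega=W+C,\quad\text{where $W\subseteq\R^q$ is a $\K$-monoid and $C=\cone(C\cap\K^q)$.}$$
Then $0\in\Omega$ and $\Omega+\Omega=\Omega$. The following property replaces closedness. For convex cones it is classical.

\begin{prop}\label{prop:series}
 The sum of every convergent series $\sum_{i\geq1}s^i$ with terms $s^i\in\Omega$ belongs to $\Omega$.
\end{prop}
\begin{proof}
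 If $\K=\R$, then $\Omega$ is a convex cone, so we may take $C=\Omega$ and $W=\{0\}$. Write $s^i=w^i+c^i$ with $w^i\in W$ and $c^i\in C$. Each $c^i$ is a combination, with strictly positive coefficients, of a finite (possibly empty) set $Z_i\subseteq C\cap\K^q$. We are free to discard finitely many terms of the series. The linear hull of $\bigcup_{i\geq k}Z_i$ decreases with $k$, so we may assume that it is the same space $V$ for all $k$.

 We may also assume that $s^i\in V$ for all $i$. This is clear for $\K=\R$. For $\K=\Z$ we have $V=\ker T$ with an integer matrix $T$. The integer vectors $Tw^i=Ts^i$ tend to zero, and thus they vanish for large $i$.

 Choose $k$ such that $Z_1\cup\dots\cup Z_k$ spans $V$. Since $c^1+\dots+c^k$ is a strictly positive combination of this set, there is $\varepsilon>0$ with $c^1+\dots+c^k+v\in C$ for all $v\in V$, $\|v\|<\varepsilon$. Take $l\geq k$ such that $v:=\sum_{i>l}s^i\in V$ satisfies $\|v\|<\varepsilon$. Then
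 \[\sum_{i\geq1}s^i=\sum_{i\leq l}w^i+\Bigl(\sum_{i\leq k}c^i+v\Bigr)+\sum_{k<i\leq l}c^i\in W+C.\qedhere\]
\end{proof}

\begin{prop}\label{prop:compact}
 Let $H:\R^n\rightrightarrows\R^q$ have a compact graph. Then every member of the family $\{H(x)+\Omega\mid x\in\dom H\}$ is contained in a member which is maximal with respect to inclusion.
\end{prop}
\begin{proof}
 By Zorn's lemma it suffices to find an upper bound for a nonempty chain $\mathcal A$ in this family. For $A\in\mathcal A$ choose $x_A$ with $A=H(x_A)+\Omega$. The sets $\cl\{x_{A'}\mid A'\in\mathcal A,\ A'\supseteq A\}$, $A\in\mathcal A$, form a chain of nonempty compact subsets of $\dom H$. Let $x^*$ be a common point of them.

 Fix $A_0\in\mathcal A$ and $y^0\in H(x_{A_0})$. Inductively choose $A_i\in\mathcal A$ with $A_i\supseteq A_{i-1}$ and $\|x_{A_i}-x^*\|<1/i$, and then $y^i\in H(x_{A_i})$ with $y^{i-1}-y^i\in\Omega$. Since $\Omega+\Omega=\Omega$, the last relation persists when we pass to a subsequence starting with $y^0$. By compactness of $\gr H$ we may therefore assume that $y^i\to y^*\in H(x^*)$. Proposition \ref{prop:series} yields $y^0-y^*=\sum_{i\geq1}(y^{i-1}-y^i)\in\Omega$. This proves $A_0\subseteq H(x^*)+\Omega$.
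\end{proof}

A point $\bar y$ of a set $Y\subseteq\R^q$ is called \emph{$\Omega$-minimal} if $y\in Y$ and $\bar y-y\in\Omega$ imply $y-\bar y\in\Omega$. For convex cones $\Omega$, the existence of such points in compact sets goes back to Hartley \cite{Har78}.

\begin{cor}\label{cor:compact}
 Let $Y\subseteq\R^q$ be compact. For each $y\in Y$ there is an $\Omega$-minimal point $\bar y$ of $Y$ with $y\in\bar y+\Omega$.
\end{cor}
\begin{proof}
 Apply Proposition \ref{prop:compact} with $\gr H=\{(y,y)\mid y\in Y\}$.
\end{proof}

\section{The general case}

Assumption \eqref{eq:A} is in force throughout this section. Even under \eqref{eq:H}, the set of points dominating a given point can be unbounded. The main task is to show that the values $F_C(x)$ stop growing along its unbounded directions, uniformly for the points under consideration.

We use three elementary facts. In the first and the last one, $W=U\K_+^m$ is a $\K$-monoid.
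\begin{enumerate}
 \item[(M1)] We have $\cone W=U[0,1]^m+W$.
 \item[(M2)] If $z\in\K^p$ lies in the conic hull of a set $Z\subseteq\K^p$, then for some positive integer $k$ the vector $kz$ is a finite combination of elements of $Z$ with coefficients in $\K_+$.
 \item[(M3)] For every bounded set $B\subseteq W$ there is $w\in W$ with $w-B\subseteq W$.
\end{enumerate}
For (M1), round the coefficients down. (M2) holds because a solvable rational system of linear inequalities has a rational solution. In (M3), take a large multiple of a relative interior point of $W$ if $\K=\R$, and the sum of the finitely many elements of $B$ if $\K=\Z$.

The next statement rests on the rounding argument known from mixed-integer representability \cite{Mey74,JerLow84}.

\begin{prop}\label{prop:slice}
 Let $\Gamma=A+W\subseteq\R^p$ with $A$ compact and $W$ a $\K$-monoid. Let $T\in\K^{r\times p}$ and let $B\subseteq\R^r$ be compact. Then $W':=W\cap\ker T$ is a $\K$-monoid with $\cone W'=(\cone W)\cap\ker T$, and
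 $$\{w\in\Gamma\mid Tw\in B\}=A'+W'$$
 for some compact, possibly empty, set $A'$.
\end{prop}
\begin{proof}
 Let $W=U\K_+^m$. The cone $\{\lambda\in\R^m_+\mid TU\lambda=0\}$ is generated by finitely many vectors $h^i\in\K_+^m$. The vectors $Uh^i\in W'$ generate the cone $(\cone W)\cap\ker T$, which proves the formula for $\cone W'$.

 Choose $\rho\geq0$ with $\|b-Ta\|_\infty\leq\rho$ for all $b\in B$, $a\in A$. Every point of the polyhedron $\{\lambda\in\R^m_+\mid\|TU\lambda\|_\infty\leq\rho\}$ has the form $\lambda=\nu+\sum_i\mu_ih^i$, where $\mu_i\geq0$ and $\nu$ lies in a fixed polytope in $\R^m_+$. If in addition $\lambda\in\K^m$, then $\lambda':=\lambda-\sum_i\lfloor\mu_i\rfloor h^i$ lies in a fixed compact set $\Lambda\subseteq\K_+^m$, and $U\lambda\in U\lambda'+W'$. This applies whenever $T(a+U\lambda)\in B$ for some $a\in A$. So we can take $A':=\{w\in A+U\Lambda\mid Tw\in B\}$.

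 For $\K=\R$, the set $W'$ is a polyhedral cone. For $\K=\Z$, the same rounding shows that it is generated by the vectors $Uh^i$ and the finite set $U\Lambda\cap\ker T$.
\end{proof}

Let $Y$ and $M_1$ be the projections of $E$ and $M$ to $\R^q$, and set
$$M_0:=\{y\mid(0,y)\in M\},\qquad N:=\{x\mid(x,0)\in M\}.$$
The set $M_1$ is a $\K$-monoid with $Q:=\cone M_1=G(\R^n)$, and $F(\R^n)=Y+M_1$. By Proposition \ref{prop:slice}, $M_0$ and $N$ are $\K$-monoids and $\cone M_0=G(0)$. We have
\begin{equation}\label{eq:shift}
 F(x)+g\subseteq F(x+d)\quad\text{for all }(d,g)\in M,
\end{equation}
in particular $F(x)+M_0=F(x)$. Finally, we introduce the convex cone and the subspace
$$D:=G(0)+C,\qquad L:=D\cap(-D).$$

We begin with the necessity of \eqref{eq:H}.

\begin{prop}\label{prop:nec}
 If \eqref{eq:p} has a minimizer, then \eqref{eq:H} holds.
\end{prop}
\begin{proof}
 Suppose that \eqref{eq:H} fails. Then there is a finite set $Z\subseteq C\cap\K^q$ such that the polyhedral cone
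 $$\{(d,g,c)\mid(d,g)\in\cone M,\ (d,-c)\in\cone M,\ c\in\cone Z\}$$
 contains a triple with $g\notin D$. This cone is generated by vectors with entries in $\K$. As $D$ is a convex cone, one such generator $(d,g,c)$ has $g\notin D$. By (M2) we can scale it so that $(d,g)\in M$ and $(d,-c)\in M$.

 Let $\bar x$ be a minimizer. By \eqref{eq:shift} we have $F(\bar x)\subseteq F(\bar x+d)+c$, hence $F_C(\bar x+d)=F_C(\bar x)$. Using \eqref{eq:shift} again, we get $F(\bar x)+g\subseteq F(\bar x)+C$. Proposition \ref{prop:slice} gives $F(\bar x)=A+M_0$ with $A$ nonempty and compact. Thus $A+g\subseteq A+D$.

 By Corollary \ref{cor:compact}, applied with $\K=\R$, the set $A$ has a minimal point $a$ with respect to the convex cone $D-\R_+g$. Write $a+g=a'+\delta$ with $a'\in A$, $\delta\in D$. Then $a-a'=\delta-g\in D-\R_+g$. Minimality yields $g-\delta=\delta'-\tau g$ for some $\delta'\in D$, $\tau\geq0$. So $(1+\tau)g\in D$, a contradiction.
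\end{proof}

The following reduction to a compact set is the key to sufficiency.

\begin{prop}\label{prop:reduce}
 Assume \eqref{eq:H} and let $B\subseteq\R^q$ be compact. There is a compact set $X\subseteq\R^n$ such that every $x$ with $F(x)\cap(B+L)\neq\emptyset$ is dominated by a point of $X$.
\end{prop}
\begin{proof}
 We first remove $L$ from the statement. Since $L\subseteq D$ is a finitely generated cone, there is a finite set $Z\subseteq C\cap\K^q$ with $L\subseteq G(0)+\cone Z$. Replace $F(x)$ by $F(x)+\cone Z$. By (M1) this preserves \eqref{eq:A}. It enlarges the values of $F$, turns $G(x)$ into $G(x)+\cone Z$, and changes none of $F_C$, $G_C$, $D$, $L$. So we may assume $L\subseteq G(0)$. Then (M1) gives $L\subseteq\Pi+M_0$ with $\Pi$ compact. If $F(x)$ meets $B+L=B-L$, then $F(x)=F(x)+M_0$ meets $B-\Pi$. After replacing $B$ by $B-\Pi$, it suffices to treat the points $x$ with $F(x)\cap B\neq\emptyset$.

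 By Proposition \ref{prop:slice}, these points form a set $X_0+N$ with $X_0$ compact. Apply Proposition \ref{prop:slice} once more, to $\gr F\times N$ and the map $(x,y,d)\mapsto x-d$. We obtain
 $$\Delta:=\{(x,y,d)\in\gr F\times N\mid x-d\in X_0\}=E'+M',$$
 where $E'$ is compact and
 $$M'=\{(d,g,d)\mid(d,g)\in M,\ d\in N\}$$
 is a $\K$-monoid. For $(d,g,d)\in M'$, both $0$ and $g$ belong to $G(d)$. By \eqref{eq:H}, $g$ lies in $D$, which is the conic hull of $M_0\cup(C\cap\K^q)$. We apply (M2) to the middle components of the finitely many generators of $M'$. This gives a positive integer $k$ such that
 \begin{equation}\label{eq:k}
  g\in M_0+C\quad\text{for all }(d,g,d)\in kM'.
 \end{equation}
 The monoid $M'$ is the sum of $kM'$ and a finite set. (For $\K=\Z$, reduce the coefficients modulo $k$. For $\K=\R$ we have $kM'=M'$.) Hence $\Delta=\Delta_0+kM'$ with a compact set $\Delta_0\subseteq\Delta$. By (M3) there is $d^*\in N$ such that $d^*-d'\in N$ for all $(x',y',d')\in\Delta_0$.

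 Now let $x^0\in X_0$, $d\in N$ and $y\in F(x^0+d)$. Then $(x^0+d,y,d)\in\Delta$, so
 $$(x^0+d,y,d)=(x',y',d')+(d'',g,d'')$$
 with summands in $\Delta_0$ and $kM'$, respectively. Comparing the first and last components gives $x'=x^0+d'$. From \eqref{eq:k} and \eqref{eq:shift} we conclude
 $$y=y'+g\in F(x^0+d')+M_0+C\subseteq F(x^0+d^*)+C.$$
 Thus $x^0+d^*$ dominates $x^0+d$, and $X:=X_0+d^*$ has the required property.
\end{proof}

\begin{prop}\label{prop:local}
 Assume \eqref{eq:H}, and let $B$ and $X$ be as in Proposition \ref{prop:reduce}. Let $y\in\R^q$ satisfy
 \begin{equation}\label{eq:section}
  F(\R^n)\cap(y-C)\subseteq B+L.
 \end{equation}
 Then every $x$ with $y\in F_C(x)$ is dominated by a minimizer of \eqref{eq:p} that belongs to $X$.
\end{prop}
\begin{proof}
 By \eqref{eq:section}, $y\in F_C(x)$ implies that $F(x)$ meets $B+L$. So each such $x$ is dominated by a point of $X$. By Proposition \ref{prop:slice} there is a mapping $H$ with compact graph and $\dom H\subseteq X$ such that $F(z)=H(z)+M_0$ for $z\in X$. Proposition \ref{prop:compact} with $\Omega=M_0+C$ now provides $\bar x\in X$ which dominates $x$ and whose value $F_C(\bar x)$ is maximal among the values of $F_C$ on $X$.

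 Let $z\in\R^n$ dominate $\bar x$. Then $y\in F_C(z)$, so some $z'\in X$ dominates $z$. Maximality turns $F_C(z')\supseteq F_C(z)\supseteq F_C(\bar x)$ into a chain of equalities. Hence $\bar x$ is a minimizer.
\end{proof}

It remains to find sufficiently many points with property \eqref{eq:section}. If $D$ is not closed, it can fail for every compact $B$. We therefore call $\bar y\in F(\R^n)$ \emph{efficient} if
$$F(\R^n)\cap(\bar y-C)\subseteq\bar y+L,$$
and show that one can always pass to an efficient point.

\begin{prop}\label{prop:eff}
 Assume \eqref{eq:H}.
 \begin{enumerate}[(a)]
  \item Every $(M_1+C)$-minimal point of $Y$ is efficient.
  \item For each $y\in\PP$ there is an efficient point $\bar y$ with $y\in\bar y+C$.
  \item If $D$ is closed, then each $y\in\R^q$ satisfies \eqref{eq:section} for some compact set $B$.
 \end{enumerate}
\end{prop}
\begin{proof}
 If $v\in G(x)+C$ and $-v\in D$, then $0\in G(x)+C$, and \eqref{eq:H} gives $v\in D$. Therefore
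 \begin{equation}\label{eq:QL}
  (Q+C)\cap(-D)\subseteq L.
 \end{equation}

 (a) Let $\bar y$ be such a point and let $\bar y-c=a+u$ with $c\in C$, $a\in Y$, $u\in M_1$. Then $\bar y-a=u+c\in M_1+C$. Minimality gives $-u-c\in M_1+C$, so $-c\in Q+C$. By \eqref{eq:QL} we have $c\in L$.

 (b) Let $u^1,\dots,u^m$ be generators of $M_1$. For $z\in F(\R^n)$ define the nonempty set
 $$\Lambda(z):=\Bigl\{\lambda\in\K_+^m\Bigm|\Bigl(Y+\sum_{j=1}^m\lambda_ju^j\Bigr)\cap(z-C)\neq\emptyset\Bigr\}.$$
 Let $\JJ(z)$ be the family of all $J\subseteq\{1,\dots,m\}$ with the following property: for every $t\geq0$ there is $\lambda\in\Lambda(z)$ with $\lambda_j\geq t$ for all $j\in J$. This family contains the empty set. For $z'\in F(\R^n)\cap(z-C)$ we have $\Lambda(z')\subseteq\Lambda(z)$ and $\JJ(z')\subseteq\JJ(z)$.

 Fix $z\in F(\R^n)\cap(y-C)$ for which $\JJ(z)$ has the fewest elements, and let $J$ be maximal in $\JJ(z)$ with respect to inclusion. By the choice of $z$, we have $J\in\JJ(z')$ for all $z'\in F(\R^n)\cap(z-C)$. By the choice of $J$, there is $t\geq0$ such that every $\lambda\in\Lambda(z)$ with $\lambda_j\geq t$ for all $j\in J$ satisfies $\lambda_i\leq t$ for all $i\notin J$. Let $W$ be the $\K$-monoid generated by the vectors $u^j$, $j\in J$, and consider the compact set
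 $$Y':=Y+\Bigl\{\sum_{i\notin J}\lambda_iu^i\Bigm|\lambda_i\in\K\cap[0,t]\Bigr\}.$$
 Then $Y'+W\subseteq F(\R^n)$, and
 \begin{equation}\label{eq:return}
  (Y'+w+W)\cap(z'-C)\neq\emptyset\quad\text{for all }w\in W,\ z'\in F(\R^n)\cap(z-C).
 \end{equation}
 To see \eqref{eq:return}, write $w=\sum_{j\in J}\mu_ju^j$ with $\mu_j\in\K_+$ and take $\lambda\in\Lambda(z')$ with $\lambda_j\geq\max\{t,\mu_j\}$ for all $j\in J$.

 By \eqref{eq:return} with $w=0$ and $z'=z$, we have $z\in Y'+W+C$. Corollary \ref{cor:compact} thus yields a $(W+C)$-minimal point $\bar a$ of $Y'$ and some $\bar w\in W$ with $\bar y:=\bar a+\bar w\in z-C$. In particular, $\bar y\in F(\R^n)$ and $y\in\bar y+C$. To show that $\bar y$ is efficient, let $c\in C$ and $z':=\bar y-c\in F(\R^n)$. By \eqref{eq:return} there are $a\in Y'$, $w'\in W$, $c'\in C$ with $a+\bar w+w'=\bar y-c-c'$. This means $\bar a-a=w'+c+c'\in W+C$. Minimality of $\bar a$ gives $-w'-c-c'\in W+C$, so $-c\in Q+C$. By \eqref{eq:QL} we have $c\in L$.

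 (c) Let $\pi$ be the orthogonal projection onto $L^\perp$. The cones $\pi(Q)$ and $\pi(D)=D\cap L^\perp$ are closed. If the claim fails, there are points $y^i\in(Y+Q)\cap(y-D)$ with $\|\pi y^i\|\to\infty$. A cluster point $u$ of the sequence $\pi y^i/\|\pi y^i\|$ is a nonzero element of $\pi(Q)\cap(-\pi(D))$. Write $u=\pi g$ with $g\in Q$. Then $g\in u+L\subseteq-D$. Now \eqref{eq:QL} gives $g\in L$ and $u=0$, a contradiction.
\end{proof}

\begin{prop}\label{prop:equiv}
 Under assumption \eqref{eq:A}, statements (i)--(iii) below are equivalent. If $G(0)+C$ is closed, they are also equivalent to (iv).
 \begin{enumerate}[(i)]
  \item \eqref{eq:p} has a minimizer.
  \item Every $y\in\PP$ lies in $F(\bar x)+C$ for some minimizer $\bar x$ of \eqref{eq:p}.
  \item The origin is a minimizer of \eqref{eq:phom}, that is, \eqref{eq:H} holds.
  \item Every $x\in\dom F$ is dominated by a minimizer of \eqref{eq:p}.
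 \end{enumerate}
\end{prop}
\begin{proof}
 Since $\gr F\neq\emptyset$, both (ii) and (iv) imply (i). The implication (i) $\Rightarrow$ (iii) is Proposition \ref{prop:nec}.

 (iii) $\Rightarrow$ (ii): Take $\bar y$ from Proposition \ref{prop:eff}\,(b). It satisfies \eqref{eq:section} with $B=\{\bar y\}$. Proposition \ref{prop:local} yields a minimizer $\bar x$ with $\bar y\in F_C(\bar x)$, and so $y\in F_C(\bar x)$.

 (iii) $\Rightarrow$ (iv): Pick $y\in F(x)$ and combine Propositions \ref{prop:eff}\,(c) and \ref{prop:local}.
\end{proof}

\begin{thm}\label{thm:main}
 Under assumption \eqref{eq:A}, problem \eqref{eq:p} has a solution if and only if the equivalent conditions (i)--(iii) of Proposition \ref{prop:equiv} hold. If $\conv F(\R^n)$ is a polyhedron, these conditions are also equivalent to the existence of a finite solution.
\end{thm}
\begin{proof}
 A solution contains a minimizer, which gives (i). Conversely, assume (iii). Let $\bar Y$ be the set of $(M_1+C)$-minimal points of $Y$. Corollary \ref{cor:compact} shows that $\PP=\bar Y+M_1+C$, whence
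 \begin{equation}\label{eq:convP}
  \conv\PP=\conv\bar Y+Q+C.
 \end{equation}
 By Proposition \ref{prop:eff}\,(a), all points of $\bar Y$ satisfy \eqref{eq:section} with the same compact set $B=Y$. Let $X$ be the corresponding compact set. Proposition \ref{prop:local} assigns to each $\bar y\in\bar Y$ a minimizer $\bar x\in X$ with $\bar y\in F_C(\bar x)$. These minimizers form a nonempty bounded set $\bar S$.

 The directions are chosen as in \cite{Loe23}. Problem \eqref{eq:phom} satisfies \eqref{eq:A} with $\K=\R$, and the recession mapping of $G$ is $G$. So Proposition \ref{prop:equiv}\,(ii) applies to it. For each generator $u^j$ of $M_1$ we get a minimizer $\hat x^j$ of \eqref{eq:phom} with $u^j\in G(\hat x^j)+C$. Let $\hat S$ consist of the nonzero vectors among the $\hat x^j$. Then
 $$Q\subseteq G(0)+C+\cone G(\hat S).$$

 Denote the right-hand side of \eqref{eq:inf} by $\mathcal R$. It is convex and contains $\bar Y$. From $F(\bar S)+M_0=F(\bar S)$ we get $\conv F(\bar S)+G(0)=\conv F(\bar S)$. Consequently $\mathcal R+Q+C\subseteq\mathcal R$, and \eqref{eq:convP} gives $\conv\PP\subseteq\mathcal R$. The opposite inclusion follows from \eqref{eq:convP} as well, because $F(\bar S)\subseteq\PP$ and $G(\hat S)\subseteq Q$. Hence $(\bar S,\hat S)$ is a solution.

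 Suppose finally that $\conv F(\R^n)=\conv Y+Q$ is a polyhedron. Its recession cone is $Q$, so it equals $\conv V+Q$ for a finite set $V$. Each point of $V$ is a convex combination of finitely many points of $F(\R^n)\subseteq\bar Y+Q+C$. Therefore \eqref{eq:convP} remains true when $\bar Y$ is replaced by a suitable finite subset. For this subset the construction produces a finite set $\bar S$.
\end{proof}

If $\gr F$ is a convex polyhedron, the theorem characterizes the existence of finite solutions for every convex cone $C$, for instance for second-order, semidefinite and lexicographic cones. The special case of polyhedral $C$ is \cite[Theorem 3.3]{Loe23}.

The linear programs in \cite[Proposition 3.2]{Loe23} also have a counterpart in our setting. For $\bar y\in\PP$ consider the scalar problem
\begin{equation}\label{eq:sp}\tag{SP($\bar y$)}
 \min\int_{\R^q}\dist(y,F_C(x))\,e^{-\|y\|^2}\,dy\quad\text{s.t.}\quad\bar y\in F_C(x).
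\end{equation}

\begin{cor}
 Assume \eqref{eq:A}, let $C$ be polyhedral and let $\bar y\in\PP$. Every optimal solution of \eqref{eq:sp} is a minimizer of \eqref{eq:p}, and an optimal solution exists if and only if \eqref{eq:H} holds.
\end{cor}
\begin{proof}
 The cone $C$ is generated by finitely many vectors of $\K^q$. By (M1), $\gr F_C$ is $\K$-decomposable and hence closed. The objective is finite at feasible points, since $\dist(y,F_C(x))\leq\|y-\bar y\|$. It decreases strictly when the closed set $F_C(x)$ is strictly enlarged. This proves the first claim, and Proposition \ref{prop:nec} gives the necessity of \eqref{eq:H}.

 Assume \eqref{eq:H}. As $D$ is polyhedral, Propositions \ref{prop:eff}\,(c) and \ref{prop:local} allow us to intersect the closed feasible set with a compact set without changing the infimum. Closedness of $\gr F_C$ makes $x\mapsto\dist(y,F_C(x))$ lower semicontinuous. By Fatou's lemma the same holds for the objective, so its minimum is attained.
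\end{proof}

Statement (iv) of Proposition \ref{prop:equiv}, unlike the other three, does depend on the closedness assumption.

\begin{ex}
 Let $C:=\{0\}\cup\{y\in\R^4\mid y_1=0,\ y_4>0,\ y_2y_4\geq y_3^2\}$. On $\dom F=[0,1]\times\R$ define
 $$F(s,t):=\{(u,-t,\min\{u,s\},su^3)\mid0\leq u\leq1\}\cup\{(0,-t,0,s-1)\}.$$
 The graph is a compact set plus a line. We have $\dom G=\{0\}\times\R$ and $G(0,t)=\{(0,-t,0,0)\}$, so \eqref{eq:H} holds. Let $s>0$. Comparing points with equal first coordinate $u$, and using the additional point if $u=0$, we see that $(s/2,\,t+(2/s)^4)$ dominates $(s,t)$. The two values of $F_C$ differ, because the least last coordinate in $F_C(s,t)$ is $s-1$. So $(s,t)$ is not a minimizer. A point $(0,t')$ cannot dominate $(s,t)$, as this would require $(t'-t)su^3\geq u^2$ for all $u\in(0,s]$. Hence no minimizer dominates $(s,t)$.
\end{ex}

\section{The mixed-integer case}\label{sec:mi}

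Let $w=(x,y,z)\in\R^p=\R^n\times\R^q\times\R^k$, where $z$ is a vector of auxiliary variables. Given a rational $m\times p$ matrix $A$, a rational vector $b$ and an index set $I\subseteq\{1,\dots,p\}$, define
\begin{equation}\label{eq:mi}
 F(x):=\{y\in\R^q\mid\exists z\in\R^k:\ Aw\geq b,\ w_i\in\Z\text{ for all }i\in I\}.
\end{equation}
Integer variables may occur in each of $x$, $y$, $z$, and no variable is assumed to be bounded. Omitting the integrality constraints gives the \emph{continuous relaxation}. A problem is \emph{feasible} if the graph of its objective mapping is nonempty.

\begin{cor}\label{cor:mi}
 Let $F$ be given by \eqref{eq:mi} and let $C$ be generated by rational vectors. Then \eqref{eq:p} has a finite solution if and only if it is feasible and its continuous relaxation has a solution. If this is the case and $C$ is polyhedral, then every $x\in\dom F$ is dominated by a minimizer.
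\end{cor}
\begin{proof}
 An infeasible problem has no minimizer, so let \eqref{eq:p} be feasible. After scaling the inequalities, $A$ is an integer matrix. The set
 $$\{(w,s)\in\R^p\times\R^m_+\mid w_i\in\Z\text{ for all }i\in I\}$$
 is $\Z$-decomposable with the monoid $\Z^p\times\Z^m_+$. Apply Proposition \ref{prop:slice} with $T(w,s)=Aw-s$ and $B=\{b\}$, and project to the coordinates $(x,y)$. It follows that \eqref{eq:A} holds with $\K=\Z$ and that
 $$\gr G=\{(x,y)\mid\exists z:\ Aw\geq0\}.$$
 The relaxation satisfies \eqref{eq:A} with $\K=\R$ and has the same recession mapping. By Meyer's theorem \cite{Mey74}, the convex hull of the mixed-integer points of a rational polyhedron is a polyhedron. Hence so is its projection $\conv F(\R^n)$. The claims follow from Theorem \ref{thm:main}, applied to both problems, and Proposition \ref{prop:equiv}.
\end{proof}

Nonlinear constraints on bounded variables can be added to \eqref{eq:mi}. Suppose that a subvector $w_J$ of $w$ has to lie in an arbitrary compact set $B_0$. Then we use $T(w,s)=(Aw-s,w_J)$ and $B=\{b\}\times B_0$ in the above proof. For a feasible problem, \eqref{eq:A} still holds and $\gr G$ is the projection of $\{w\mid Aw\geq0,\ w_J=0\}$. So the existence of a (not necessarily finite) solution depends on $b$, $I$ and $B_0$ only through feasibility.

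Corollary \ref{cor:mi} is not obtained by simply solving the polyhedral convex problem with graph $\conv\gr F$, because convexification changes the minimizers.

\begin{ex}
 Let $C=\{0\}$ and, on $\dom F=\Z_+$,
 $$F(x):=\{y\in[0,2]\mid\exists z\in\Z^2_+:\ y=2z_1+z_2,\ z_2\leq x\}.$$
 Both $\conv\gr F$ and the graph of the relaxation equal $\R_+\times[0,2]$. For this graph $(\{0\},\emptyset)$ is a solution. But $F(0)=\{0,2\}\subsetneq\{0,1,2\}=F(1)$.
\end{ex}

If $\K=\Z$, the rationality of $C$ is needed for both implications between (i) and (iii) in Proposition \ref{prop:equiv}.

\begin{ex}
 Let $c:=(1,\sqrt2)$ and $C:=\R_+c$. The following two mappings have $\Z$-decomposable graphs.

 First let $F(x):=\{x\}$ on $\dom F=\Z^2$. Since $C\cap\Z^2=\{0\}$, every point of $\Z^2$ is a minimizer. However, $G(x)=\{x\}$ on $\R^2$, and \eqref{eq:H} fails at $x=-c$.

 Now let $F(x):=x+\Z^2$ on $\dom F=[0,1]^2$. Then $\dom G=\{0\}$ and \eqref{eq:H} holds. Given $x\in\dom F$, choose $x'\in[0,1]^2\cap(x-c+\Z^2)$. Then $x'$ dominates $x$, and $x-c\in F_C(x')\setminus F_C(x)$. So there is no minimizer.
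\end{ex}

\section{The convex case}\label{sec:convex}

We now drop \eqref{eq:A} and ask for which closed convex graphs \eqref{eq:H} characterizes solvability. For an individual problem this may happen by accident, for instance if $C=\R^q$. The polyhedral theorem, in contrast, holds for every ordering cone and for every way of placing the polyhedron in a product space $\R^n\times\R^q$. Accordingly, we say that \eqref{eq:p} is a problem \emph{over} a set $\Gamma\subseteq\R^p$ if $\gr F$ is the image of $\Gamma$ under an injective linear map. The dimensions $n,q$ and the convex cone $C$ are arbitrary.

Sums of a compact convex set and a closed convex cone are known as Motzkin decomposable sets \cite{GGMT10}. Mart\'inez-Legaz, Noll and Sosa \cite[Theorem 2]{MNS18}, completing a result of Kummer, showed that such a set has the Frank--Wolfe property if and only if the cone is polyhedral. We take from them the idea of using Mirkil's theorem \cite{Mir57}: \emph{a closed convex cone in $\R^p$ is polyhedral if all its linear images in $\R^2$ are closed}. In our situation the decomposition does not have to be assumed, since it also follows from the validity of the criterion.

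\begin{thm}\label{thm:convex}
 For a nonempty closed convex set $\Gamma\subseteq\R^p$, the following statements are equivalent.
 \begin{enumerate}[(i)]
  \item $\Gamma$ is the sum of a compact set and a polyhedral cone.
  \item A problem over $\Gamma$ has a solution if and only if it satisfies \eqref{eq:H}.
  \item For every problem over $\Gamma$ which satisfies \eqref{eq:H}, the set $\bar S$ of all minimizers and the set $\hat S$ of all minimizing directions fulfill
  $$\PP\subseteq\cl\bigl(C+\conv F(\bar S)+\cone G(\hat S)\bigr).$$
 \end{enumerate}
\end{thm}
\begin{proof}
 Theorem \ref{thm:main} yields (i) $\Rightarrow$ (ii), and (ii) $\Rightarrow$ (iii) is clear. Assume (iii). Note that the inclusion in (iii) forces $\bar S\neq\emptyset$.

 Let $R:=0^+\Gamma$ and $V:=R\cap(-R)$, so that $\Gamma=(\Gamma\cap V^\perp)+V$. If $R=V$, then $\Gamma\cap V^\perp$ is compact and (i) holds. Otherwise choose a linear functional $\ell$ which vanishes on $V$ and is positive on $R\setminus V$. The closed convex sets
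 $$\Gamma_t:=\{w\in\Gamma\cap V^\perp\mid\ell(w)\leq t\},\qquad t\in\R,$$
 contain no ray and are thus compact.

 \emph{Step 1: For every $d\in R\setminus V$ there is $t\in\R$ with}
 \begin{equation}\label{eq:cyl}
  \Gamma\subseteq\Gamma_t+R+\R d.
 \end{equation}
 Consider the problem over $\Gamma$ with $\gr F=\{(\ell(w),w)\mid w\in\Gamma\}$ and $C=R+\R d$. All values of $G$ lie in $R\subseteq C$, so \eqref{eq:H} holds. Hence there is a minimizer $t$. For $x\leq x'$ and $w\in F(x)$ we have $w+\frac{x'-x}{\ell(d)}d\in F(x')$, and therefore $F_C(x)\subseteq F_C(x')$. As $t$ is a minimizer, all values of $F$ are contained in $F_C(t)$. Together with $F(t)\subseteq\Gamma_t+V$, this is \eqref{eq:cyl}.

 \emph{Step 2: $R$ is polyhedral.} Otherwise Mirkil's theorem provides a linear map $\Phi:\R^p\to\R^2$ for which the convex cone $\Psi:=\Phi(R)$ is not closed. A point of $(\cl\Psi)\setminus\Psi$ is a nonzero boundary point of $\cl\Psi$ and lies on a supporting line through the origin. After a linear change of coordinates in $\R^2$,
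 $$\Psi\subseteq\R\times\R_+\qquad\text{and}\qquad(1,0)\in(\cl\Psi)\setminus\Psi.$$
 The inclusion $R\cap\ker\Phi\subseteq V$ would imply that $\Phi(R)$ is closed \cite[Theorem 9.1]{Roc70}. So there is $d\in R\setminus V$ with $\Phi(d)=0$. From \eqref{eq:cyl} and $\Gamma_t+R\subseteq\Gamma$ we get $\Phi(\Gamma)=\Phi(\Gamma_t)+\Psi$.

 Let $A\subseteq\R^2$ be any nonempty compact set and let $r>\max_{a\in A}a_1$. We claim that
 $$\inf\{y_2\mid y\in A+\Psi,\ y_1=r\}$$
 equals $\alpha:=\min_{a\in A}a_2$ and is not attained. Clearly $\alpha$ is a lower bound. Take $a\in A$ with $a_2=\alpha$ and $\psi^i\in\Psi$ with $\psi^i\to(1,0)$. For large $i$ the points $a+\frac{r-a_1}{\psi^i_1}\psi^i$ are feasible, and they tend to $(r,\alpha)$. Attainment would require some $\psi\in\Psi$ with $\psi_1>0$ and $\psi_2=0$, which does not exist. This proves the claim.

 Consider the problem over $\Gamma$ with $\gr F=\{(w,\Phi(w))\mid w\in\Gamma\}$ and $C=\{0\}\times\R_+$. Here $G(w)=\{\Phi(w)\}$ on $\dom G=R$, and \eqref{eq:H} holds because $\Psi\cap(-C)=\{0\}$. The claim for $A=\Phi(\Gamma_t)$ shows that $y_1$ is bounded above on $F(\bar S)$. The claim for $A=\{0\}$ shows that $y_1\leq0$ on $G(\hat S)$. Moreover, $y_1=0$ on $C$. But $y_1$ is not bounded above on $\PP$, which contradicts (iii).

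 \emph{Step 3: $\Gamma$ is the sum of $R$ and a compact set.} By Step 2 we can write
 $$R=V+\cone\{d^1,\dots,d^k\}=\{w\mid a_i^Tw\geq0,\ i=1,\dots,m\}$$
 with $d^j\in R\setminus V$. Choose $t$ such that \eqref{eq:cyl} holds for each $d^j$. We show that $(\Gamma\cap V^\perp)\setminus(\Gamma_t+R)$ is bounded. If not, it contains points $w^s$ with $\|w^s\|\to\infty$ and $w^s/\|w^s\|\to u\in(R\cap V^\perp)\setminus\{0\}$. Then $u\in\mu d^j+R$ for some $j$ and some $\mu>0$. By \eqref{eq:cyl} there are $e^s\in\Gamma_t$ with $w^s-e^s\in R+\R d^j$. If $a_i^Td^j=0$, this gives $a_i^T(w^s-e^s)\geq0$. If $a_i^Td^j>0$, then $a_i^Tu>0$ and $a_i^T(w^s-e^s)\to\infty$. So $w^s\in e^s+R$ for large $s$, a contradiction.

 The bounded set just considered is contained in $\Gamma_{t'}$ for some $t'\geq t$. We conclude that $\Gamma=\Gamma_{t'}+R$, which is (i).
\end{proof}

Statement (iii) shows that the class of admissible graphs would not grow if we allowed unbounded sets $\bar S$, infinite sets $\hat S$ or a closure in \eqref{eq:inf}. The last example shows that a polyhedral recession cone alone is not enough, even for a single convex quadratic inequality.

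\begin{ex}
 Let $C=\{0\}$ and $F(x):=\{y\in\R\mid y^2\leq x\}$. Then $\gr G=\R_+\times\{0\}$, and \eqref{eq:H} is satisfied. The values $F(x)=[-\sqrt x,\sqrt x]$ increase strictly on $\R_+$, so \eqref{eq:p} has no minimizer.
\end{ex}

\end{document}
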